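# A Short Proof of the Strong Approximation of Local Empirical Processes Indexed by Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the Einmahl–Mason strong approximation theorem for local empirical processes indexed by a uniformly bounded pregaussian class. The regularity conditions are those of the original theorem. One misprinted normalization is corrected, and the corrected condition is shown to be necessary. Short blocks of observations are coupled with Gaussian blocks in mean square by the ordinary central limit theorem. All errors are then controlled by one maximal inequality, which is proved from convexity. Neither a rate in the central limit theorem nor Talagrand's inequality is required.

## 1. INTRODUCTION AND STATEMENT OF MAIN RESULT

Einmahl and Mason (1997) showed that, under the conditions listed below, a local empirical process indexed by functions can be approximated almost surely by Gaussian processes, with an error that is negligible on the scale of the law of the iterated logarithm. This result, their Theorem 1.2, contains the approximation of the tail empirical process due to Mason (1988) and leads to the functional law of Deheuvels and Mason (1994).

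Their proof follows the method of Dudley and Philipp (1983). A finite dimensional projection is coupled by means of Zaitsev's (1987) estimate and the Strassen–Dudley theorem, and the remainder is bounded by an inequality of Talagrand (1994). A random time change is then removed, a binomial process is approximated separately, and constructions of increasing accuracy are merged. The later treatment of ordinary empirical processes by Berthet and Mason (2006) also rests on the results of Zaitsev and Talagrand. Our purpose is to prove the strong approximation theorem without these two results and without the three subsequent steps.

We first describe the setting. Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ with law $\mathbb P$. Fix $x\in\mathbb R^d$, a Borel set $J$ and invertible bimeasurable maps $h_n:\mathbb R^d\to\mathbb R^d$. Put
$$A_n=x+h_nJ,\qquad a_n=\mathbb P(A_n),\qquad k(n)=[na_n].$$
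With $Lu=\log(u\vee e)$ and $LLu=L(Lu)$, suppose that

**(A)** $a_n>0$ and $a_n\sim d_n$, where $d_n\searrow0$, $nd_n\nearrow\infty$ and $nd_n/LLn\to\infty$.

Let $P_n$ be the conditional law of $h_n^{-1}(X-x)$ given $X\in A_n$, and let $\mathcal F$ be a class of measurable functions vanishing outside $J$. The *local empirical process* is
$$L_n(f,h_n)=\frac1{\sqrt{na_n}}\sum_{i=1}^n\big(f(h_n^{-1}(X_i-x))-a_nP_nf\big),\qquad f\in\mathcal F. \tag{1.1}$$
For i.i.d. $Y_1^{(n)},Y_2^{(n)},\ldots$ with law $P_n$, write
$$\alpha_k^{(n)}(f)=\frac1{\sqrt k}\sum_{i=1}^k\big(f(Y_i^{(n)})-P_nf\big). \tag{1.2}$$
The supremum norm over $\mathcal F$ is denoted by $\|\cdot\|_{\mathcal F}$. The remaining conditions keep their original labels.

**(S)** There are a countable $\mathcal F_c\subset\mathcal F$ and a set $D$, null for every $P_n$, with the following property. For each $f\in\mathcal F$ and each finite set disjoint from $D$, some sequence $f_j\in\mathcal F_c$ converges to $f$ on that set and satisfies $P_nf_j\to P_nf$ and $P_nf_j^2\to P_nf^2$ for all $n\ge1$.

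**(F.ii)** For some probability measure $P_0$, we have $P_ng\to P_0g$ uniformly over all $g$ of the form $f$, $f^2$, $f-f'$ or $(f-f')^2$, with $f,f'\in\mathcal F$.

**(F.iv)** $|f|\le K$ for all $f\in\mathcal F$, where $K\ge1$.

**(F.v)** If $f\in\mathcal F$ and $m\ge n\ge1$, then $f\circ h_n^{-1}$ and $f\circ h_m^{-1}\circ h_n$ belong to $\mathcal F$.

**(F.vi)** There are positive constants $b_n\sim a_n$ such that, for all $n\ge1$ and $f,g\in\mathcal F$,
$$P_0\big((f\circ h_n^{-1})(g\circ h_n^{-1})\big)=b_nP_0(fg).$$

**(F.vii)** $\|\alpha^{(n)}_{k(n)}\|_{\mathcal F}/\sqrt{LLn}\to0$ in probability.

**(F.viii)** $\mathcal F$ is $P_0$–pregaussian. That is, the $P_0$–Brownian bridge $B_0$ has a version with bounded paths which are uniformly continuous for $\rho_0(f,g)=(\mathrm{Var}_{P_0}(f-g))^{1/2}$.

A *$P_0$–Brownian motion* is a copy of $W(f)=B_0(f)+GP_0f$, where $G$ is standard normal and independent of $B_0$. Its covariance is $P_0(fg)$.

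**Theorem 1.1.** *Assume (A), (S), (F.ii) and (F.iv)–(F.viii). Then there is a probability space carrying i.i.d. $X_1,X_2,\ldots$ with law $\mathbb P$ and independent $P_0$–Brownian motions $W_1,W_2,\ldots$ such that, almost surely,*
$$\sup_{f\in\mathcal F}\Big|L_n(f,h_n)-\frac1{\sqrt{nb_n}}\sum_{i=1}^nW_i(f\circ h_n^{-1})\Big|\Big/\sqrt{LLn}\longrightarrow0. \tag{1.3}$$
*Given the other assumptions, (F.vii) is also necessary for this conclusion.*

**Remark 1.1.** Our references to Einmahl and Mason follow the preprint version of their paper, in which two conditions are printed differently. Condition (F.vi) appears there as $P_0((f\circ h_n)(g\circ h_n))=b_n^{-1}P_0(fg)$. Applying this to $f\circ h_n^{-1}$ and $g\circ h_n^{-1}$, as (F.v) permits, gives our form. Condition (F.vii) appears with $LLn$ in place of $\sqrt{LLn}$. This is a misprint: the square root is what their proof uses after (3.40), and the following example shows that the theorem is false without it. By the necessity assertion, the correction excludes no case in which (1.3) holds.

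**Example 1.** Let $X$ be uniform on $[0,1]$, $x=0$ and $h_n(u)=u-2n$. Set $a_j=(LLj)^{3/2}/j$ for $j\ge1$ and $a_j=1$ for $j\le0$. Let $I_j=[2j,2j+a_j]$ and $J=\bigcup_{j\in\mathbb Z}I_j$. Then $\mathbb P(A_n)=a_n$, and $P_n$ is uniform on $I_n$.

Let $\mathcal F$ consist of the indicators of those finite unions $C$ of rational intervals for which $C\subset I_j$ and $|C|\le a_j^2$ for some $j$. This class is countable and satisfies (F.iv) and (F.v). Its members vanish on $3/2+2\mathbb Z$ and satisfy $P_nf\le a_n$. Hence (F.ii), (F.viii) and both forms of (F.vi) hold with $P_0=\delta_{3/2}$ and $b_n=a_n$. Covering the sample by arbitrarily short intervals gives, almost surely,
$$\|\alpha^{(n)}_{k(n)}\|_{\mathcal F}=\sqrt{k(n)}\sim(LLn)^{3/4}.$$
Thus the misprinted condition holds, whereas (F.vii), and therefore (1.3), fails.

Section 2 contains a maximal inequality whose variance term involves only the largest variance of a single coordinate. In Section 3 we couple short blocks of observations with Gaussian blocks so that this variance is small for the *difference* of the block sums, and we apply the inequality directly to these differences. Coupling blocks through the central limit theorem alone is an old idea; see Major (1976) and Philipp (1980). The conditioning in Lemma 3.1 and the final decomposition (3.10) are taken from Einmahl and Mason (1997), and both are justified below.

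## 2. AN ELEMENTARY MAXIMAL INEQUALITY

Bounds of the following kind go back to Talagrand (1994). Sharp forms for bounded summands were obtained with the entropy method by Bousquet (2002) and Klein and Rio (2005), and Einmahl and Li (2008) deduced a version for unbounded summands. We can afford crude constants, and our summands are identically distributed. This allows a direct proof, related to the martingale method of Yurinskii (1974), which we have not found in the literature.

Let $Z,Z_1,\ldots,Z_n$ be i.i.d. mean zero processes on a countable set $T$. Write $\|\cdot\|$ for the supremum norm on $T$, and $S_j=Z_1+\cdots+Z_j$, with $S_0=0$.

**Proposition 2.1.** *Let $t>0$ satisfy $Ee^{t\|Z\|}<\infty$, and set*
$$\mu=E\|S_n\|,\qquad \sigma^2=\sup_{f\in T}EZ(f)^2,\qquad \tau=E\big[e^{t\|Z\|}1(t\|Z\|>1)\big].$$
*Then for all $u>0$,*
$$P\Big(\max_{j\le n}\|S_j\|>u\Big)\le\exp\big(-tu+4t\mu+nt^2\sigma^2+n\tau\big). \tag{2.1}$$

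*Proof.* By monotone convergence we may suppose that $T$ is finite. Consider the smoothed norm
$$\varphi(y)=E\|y+S_{n-1}\|,\qquad y\in\mathbb R^T.$$
It is convex and $1$–Lipschitz. Jensen's inequality gives $\varphi(y)\ge\|y\|$ and $\varphi(0)\le\mu$. By exchangeability, $E(S_{n-1}\mid S_n)=(1-1/n)S_n$, so Jensen's inequality also gives
$$\varphi(y)\ge E\|y+(1-1/n)S_n\|\ge E\|y+S_n\|-\mu/n=E\varphi(y+Z)-\mu/n. \tag{2.2}$$

Fix $y$ and let $\ell$ be a subgradient of $\varphi$ at $y$. This is a linear functional of norm at most one, so its coefficients have absolute sum at most one. Hence $E\ell(Z)=0$ and $E\ell(Z)^2\le\sigma^2$. The variables
$$p=t\ell(Z),\qquad q=t\big(\varphi(y+Z)-\varphi(y)\big)$$
satisfy $-t\|Z\|\le p\le q\le t\|Z\|$. If $t\|Z\|\le1$, then
$$e^q\le e^p+3(q-p)\le1+p+p^2+3(q-p).$$
The last expression is always nonnegative, and $e^q\le e^{t\|Z\|}$ in every case. Since $Ep=0$ and, by (2.2), $Eq\le t\mu/n$, we obtain
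$$Ee^q\le1+t^2\sigma^2+3t\mu/n+\tau.$$
This bound is uniform in $y$. Conditioning successively on $S_{n-1},\ldots,S_0$ therefore yields
$$Ee^{t\|S_n\|}\le Ee^{t\varphi(S_n)}\le e^{t\mu}\big(1+t^2\sigma^2+3t\mu/n+\tau\big)^n.$$
Doob's inequality for the submartingale $e^{t\|S_j\|}$ now gives (2.1). $\square$

## 3. PROOF OF MAIN RESULT

From now on $\|\cdot\|$ is the supremum norm over the countable class $\mathcal F_c$. Lemma 3.3, at the end of the section, allows us to return to $\mathcal F$. Put $e_0(f,g)=(P_0(f-g)^2)^{1/2}$, $c_n=\sqrt{na_nLLn}$, and
$$\xi_i^{(n)}(f)=f(h_n^{-1}(X_i-x))-a_nP_nf,\qquad \eta_i^{(n)}(f)=W_i(f\circ h_n^{-1}).$$
Both processes have mean zero, and by (F.iv) and (F.vi),
$$\|\xi_i^{(n)}\|\le K\big(1_{A_n}(X_i)+a_n\big),\qquad \eta_i^{(n)}\overset d=\sqrt{b_n}\,W. \tag{3.1}$$
We shall use two classical facts.

**Fact 3.1** (Sudakov, Fernique; see Ledoux and Talagrand (1991), Chapter 3). *Under (F.viii), $(\mathcal F,\rho_0)$ is totally bounded and $E\exp(\lambda\|B_0\|_{\mathcal F})<\infty$ for all $\lambda>0$.*

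As $|P_0f|\le K$, the same holds with $e_0$ and $W$ in place of $\rho_0$ and $B_0$. In particular, $W$ takes values in the separable Banach space $C_u(\mathcal F,e_0)$ of uniformly $e_0$–continuous functions.

**Fact 3.2** (Skorokhod; see Dudley (2002), Theorem 11.7.2). *A weakly convergent sequence of laws on a Polish space can be realized by an almost surely convergent sequence of random elements.*

**Lemma 3.1.** *As $n\to\infty$,*
$$E\Big\|\sum_{i\le n}\xi_i^{(n)}\Big\|+E\Big\|\sum_{i\le n}\eta_i^{(n)}\Big\|=o(c_n).$$

*Proof.* The second term equals $\sqrt{nb_n}E\|W\|=o(c_n)$. Write $k=k(n)$. Changing one observation changes $\|\alpha_k^{(n)}\|$ by at most $2K/\sqrt k$. Its $k$ Doob martingale differences obey the same bound, so its variance is at most $4K^2$. By Chebyshev's inequality and (F.vii),
$$E\|\alpha_{k(n)}^{(n)}\|=o(\sqrt{LLn}). \tag{3.2}$$
Conditioning on which of $X_1,\ldots,X_n$ fall in $A_n$, we can represent $\sum_{i\le n}\xi_i^{(n)}(f)$ in law as $\sum_{i\le\nu}f(Y_i^{(n)})-na_nP_nf$, where $\nu$ is binomial $(n,a_n)$ and independent of the $Y_i^{(n)}$. In this representation,
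$$E\Big\|\sum_{i\le n}\xi_i^{(n)}-\sqrt k\,\alpha_k^{(n)}\Big\|\le K(E|\nu-k|+1)\le K(\sqrt{na_n}+2)=o(c_n). \tag{3.3}$$
Now combine (3.2) and (3.3). $\square$

Let $N$ run through the powers of two, and set $s=\sqrt{Na_N/LLN}$, which tends to infinity. For $N$ so large that $s\ge1$, let $m$ be the largest power of two with $ma_N\le\sqrt s$. Our blocks will have length $m$, so that $r=ma_N$ is the expected number of observations of a block falling in $A_N$. Since $\sqrt s\le Na_N$, the integer $m$ divides $N$. Also,
$$\tfrac12\sqrt s<r\le\sqrt s,\qquad c_N=s\,LLN,\qquad N/m=s^2LLN/r. \tag{3.4}$$
In the next two statements we omit the superscript $(N)$.

**Lemma 3.2.** *For each large $N$ there is a coupling of $(X_1,\ldots,X_m)$ and $(W_1,\ldots,W_m)$ such that, as $N\to\infty$,*
$$\sup_{f\in\mathcal F_c}E\Big(\sum_{i\le m}(\xi_i-\eta_i)(f)\Big)^2=o(r). \tag{3.5}$$
*Moreover, $Ee^{R/r}=O(1)$, where*
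$$R=\max_{j\le m}\Big\|\sum_{i\le j}\xi_i\Big\|+\max_{j\le m}\Big\|\sum_{i\le j}\eta_i\Big\|.$$

*Proof.* The process $U_N=r^{-1/2}\sum_{i\le m}\xi_i$ has covariance $P_N(fg)-a_NP_Nf\,P_Ng$, which tends to $P_0(fg)$ by (F.ii) and polarization. Its summands are bounded by $2K/\sqrt r\to0$. By Lindeberg's theorem, $U_N$ converges in law to $W$ in the countable product space $\mathbb R^{\mathcal F_c}$.

Fact 3.2 provides copies $U_N'$ and $W'$ with $U_N'(f)\to W'(f)$ almost surely for each $f\in\mathcal F_c$. The second moments converge too, so the convergence holds in $L^2$. The $L^2$ convergence is uniform in $f$, because $(\mathcal F_c,e_0)$ is totally bounded and, uniformly in $f$ and $g$,
$$E(U_N'(f)-U_N'(g))^2\le P_N(f-g)^2\le e_0^2(f,g)+o(1),\qquad E(W'(f)-W'(g))^2=e_0^2(f,g).$$
The process $V_N'=\sqrt{b_N/a_N}\,W'$ has the law of $V_N=r^{-1/2}\sum_{i\le m}\eta_i$, and since $b_N\sim a_N$,
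$$\sup_{f\in\mathcal F_c}E(U_N'(f)-V_N'(f))^2\to0.$$
Given $(U_N',V_N')$, draw $(X_1,\ldots,X_m)$ from its conditional law given $U_N=U_N'$, and $(W_1,\ldots,W_m)$ from its conditional law given $V_N=V_N'$. These conditional laws exist because all the spaces are Polish. This proves (3.5).

Denote the two maxima in $R$ by $R'$ and $R''$. By (3.1) and, for $R''$, Lévy's inequality,
$$Ee^{2R'/r}\le\exp\big(2K+r(e^{2K/r}-1)\big),\qquad Ee^{2R''/r}\le2E\exp\big(2\sqrt{mb_N}\,\|W\|/r\big).$$
Both bounds are $O(1)$, since $mb_N\sim r\to\infty$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Proposition 3.1.** *For each large $N$, let $(X_i,W_i)_{i\ge1}$ consist of independent copies of the coupled block of Lemma 3.2. Fix $\theta,\varepsilon>0$, and suppose that either*

*(i) $\zeta_i=\xi_i-\eta_i$ for all $i$, or*

*(ii) $\varepsilon=4K\sqrt\theta$, and $(\zeta_i)$ is one of the sequences $(\xi_i)$, $(\eta_i)$.*

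*Then for all large $N$,*
$$P\Big(\max_{j\le\theta N}\Big\|\sum_{i\le j}\zeta_i\Big\|>2\varepsilon c_N\Big)\le(LN)^{-2}. \tag{3.6}$$

*Proof.* Let $Z_l$ be the sum of the $\zeta_i$ over the $l$-th block, and let $R_l$ be the corresponding copy of $R$, so that $\|Z_l\|\le R_l$. With $n=[\theta N/m]$, the maximum in (3.6) is at most
$$\max_{j\le n}\|Z_1+\cdots+Z_j\|+\max_{l\le n+1}R_l. \tag{3.7}$$
We apply Proposition 2.1 with $u=\varepsilon c_N$ and $t=3/(\varepsilon s)$, so that $tu=3LLN$. There are three other terms in the exponent of (2.1).

First, Jensen's inequality, the triangle inequality and Lemma 3.1 give
$$t\mu\le t\lceil\theta\rceil\Big(E\Big\|\sum_{i\le N}\xi_i\Big\|+E\Big\|\sum_{i\le N}\eta_i\Big\|\Big)=o(LLN).$$

Second, $\sigma^2=o(r)$ in case (i), by (3.5). In case (ii), $\sigma^2\le K^2m(a_N\vee b_N)\sim K^2r$. In both cases, (3.4) yields
$$nt^2\sigma^2\le\frac{9\theta\sigma^2}{\varepsilon^2r}\,LLN\le\Big(\frac9{16}+o(1)\Big)LLN.$$

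Third, $\tau\le\tau':=E[e^{tR}1(tR>1)]$. For large $N$ we have $1/(tr)\ge\varepsilon\sqrt s/3>1$, and then $tR>1$ implies $tR\le R/r+1-1/(tr)$. By Lemma 3.2 and (3.4),
$$(n+1)\tau'=O\big(s^2e^{-\varepsilon\sqrt s/3}\big)\,LLN=o(LLN).$$

Thus the first term of (3.7) exceeds $u$ with probability at most $(LN)^{-3+9/16+o(1)}$. By Markov's inequality, the second does so with probability at most $(n+1)\tau'e^{-tu}=o(LLN)(LN)^{-3}$. Together these give (3.6). $\square$

**Proof of Theorem 1.1.** Independently for each large power of two $N$, let $(X_i,W_i)_{N\le i<2N}$ consist of $N/m$ independent copies of the block of Lemma 3.2. Choose the finitely many remaining variables independently. Each of the sequences $(X_i)$ and $(W_i)$ is then i.i.d. with the required law. Set
$$\Delta_N=\max_{N\le n<2N}\Big\|\sum_{i=N}^n(\xi_i^{(N)}-\eta_i^{(N)})\Big\|,$$
$$M_N(\theta)=\max_{j\le\theta N}\Big\|\sum_{i\le j}\xi_i^{(N)}\Big\|+\max_{j\le\theta N}\Big\|\sum_{i\le j}\eta_i^{(N)}\Big\|.$$
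The bounds (3.6) are summable along the powers of two. Case (i) and the Borel–Cantelli lemma give
$$\Delta_N=o(c_N)\quad\text{a.s.} \tag{3.8}$$
Case (ii) involves only the separate laws of $(X_i)$ and $(W_i)$, so it applies to the present sequences. Hence, for each $\theta>0$,
$$\limsup_{N\to\infty}M_N(\theta)/c_N\le16K\sqrt\theta\quad\text{a.s.} \tag{3.9}$$
By (F.vi), each $\eta_i^{(N)}$ lies in $C_u(\mathcal F,e_0)$. Lemma 3.3 below therefore lets us take the norms in $\Delta_N$ and $M_N(\theta)$ over all of $\mathcal F$.

If $n'\le n$ and $f\in\mathcal F$, then $g=f\circ h_n^{-1}\circ h_{n'}$ belongs to $\mathcal F$ by (F.v). It satisfies $\xi_i^{(n)}(f)=\xi_i^{(n')}(g)$ and $\eta_i^{(n)}(f)=\eta_i^{(n')}(g)$ for all $i$. Lowering the superscript can thus only increase the $\mathcal F$–norm of any of our sums. Fix $l\ge1$. For $2^l\le N\le n<2N$, splitting the sum at $N/2^l,\ldots,N/2,N$ gives
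$$\Big\|\sum_{i\le n}(\xi_i^{(n)}-\eta_i^{(n)})\Big\|_{\mathcal F}\le M_N(2^{-l})+\sum_{j=0}^l\Delta_{N/2^j}. \tag{3.10}$$
By (A), $c_n$ is asymptotic to a nondecreasing sequence. So by (3.8) and (3.9), the left side of (3.10), divided by $c_n$, has upper limit at most $16K2^{-l/2}$. The construction does not depend on $l$, and consequently this left side is $o(c_n)$ almost surely.

In the same way, $\|\sum_{i\le n}\eta_i^{(n)}\|_{\mathcal F}\le M_N(2)=O(c_n)$ almost surely. The expression in (1.3) is at most
$$\frac1{c_n}\Big\|\sum_{i\le n}(\xi_i^{(n)}-\eta_i^{(n)})\Big\|_{\mathcal F}+\Big|1-\sqrt{\frac{a_n}{b_n}}\Big|\,\frac1{c_n}\Big\|\sum_{i\le n}\eta_i^{(n)}\Big\|_{\mathcal F},$$
and both terms tend to zero. This proves (1.3).

Conversely, suppose that (1.3) holds. The Gaussian process appearing there has the law of $W$ for every $n$, so $\|\sum_{i\le n}\xi_i^{(n)}\|/c_n\to0$ in probability. By (3.3), whose proof did not use (F.vii), the same is true of $\|\alpha^{(n)}_{k(n)}\|/\sqrt{LLn}$. By (S), $\|\alpha^{(n)}_{k(n)}\|=\|\alpha^{(n)}_{k(n)}\|_{\mathcal F}$ almost surely, and (F.vii) follows. $\square$

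It remains to justify the passage from $\mathcal F_c$ to $\mathcal F$. If the sequences in (S) converged everywhere, dominated convergence would suffice. To cover (S) as stated, we use the standard symmetrization and contraction inequalities.

**Fact 3.3** (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). *Let $\mathcal H$ be a countable uniformly bounded class of measurable functions, $Y_1,\ldots,Y_k$ an i.i.d. sample with law $Q$, and $\epsilon_1,\ldots,\epsilon_k$ independent random signs, independent of the sample. Put*
$$\Gamma(\mathcal H)=E\sup_{g\in\mathcal H}\Big|\sum_i\epsilon_ig(Y_i)\Big|,\qquad \Lambda(\mathcal H)=E\sup_{g\in\mathcal H}\Big|\sum_i(g(Y_i)-Qg)\Big|.$$
*Then $\Lambda(\mathcal H)\le2\Gamma(\mathcal H)$ and $\Gamma(\mathcal H)\le2\Lambda(\mathcal H)+\sqrt k\sup_{g\in\mathcal H}|Qg|$. If $\psi$ is $\lambda$–Lipschitz on an interval containing $0$ and the ranges of the functions in $\mathcal H$, and $\psi(0)=0$, then $\Gamma(\psi\circ\mathcal H)\le2\lambda\Gamma(\mathcal H)$.*

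**Lemma 3.3.** *Almost surely, for all $n$, all finite (possibly empty) index sets $I$ and all $w\in C_u(\mathcal F,e_0)$,*
$$\Big\|\sum_{i\in I}\xi_i^{(n)}-w\Big\|_{\mathcal F}=\Big\|\sum_{i\in I}\xi_i^{(n)}-w\Big\|.$$

*Proof.* Fix $f\in\mathcal F$ and $\delta>0$, and write $k=k(p)$. The square function is $4K$–Lipschitz on $[-2K,2K]$, so Fact 3.3 gives
$$E\sup_{g\in\mathcal F_c}\Big|\frac1k\sum_{i\le k}(g-f)^2(Y_i^{(p)})-P_p(g-f)^2\Big|\le\frac{32K\big(E\|\alpha_k^{(p)}\|+K\big)}{\sqrt k}.$$
The right side tends to zero as $p\to\infty$, by (3.2) and (A). In view of (F.ii), there are therefore nonrandom points $y_1,\ldots,y_k\notin D$ such that
$$e_0^2(g,f)\le\delta^2+\frac1k\sum_{i\le k}(g-f)^2(y_i)\qquad\text{for all }g\in\mathcal F_c.$$
Outside a null set that does not depend on $f$ or $\delta$, none of the points $h_n^{-1}(X_i-x)$, $i,n\ge1$, lies in $D\cap J$. Apply (S) to $y_1,\ldots,y_k$ together with those points $h_n^{-1}(X_i-x)$, $i\in I$, which lie in $J$. We obtain $f_j\in\mathcal F_c$ with $\xi_i^{(n)}(f_j)\to\xi_i^{(n)}(f)$ for $i\in I$ and $\limsup_je_0(f_j,f)\le\delta$. Since $w$ is $e_0$–continuous and $\delta$ is arbitrary, the lemma follows. $\square$
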